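# Deduplication in a Clean Room: The Price of Copyright Protection Without Golden Data

Claude

*Autonomous unpublished manuscript*

## Abstract

What protection can a blameless user get when the training data is not golden to begin with? Cohen [Coh25] proved that differentially private (DP) training gives clean-room copyright protection on *golden* datasets, where no two items stem from the same copyrighted work. Such a dataset must be extracted from a raw corpus, and the extraction sees every work in the corpus. This paper determines the price of that step.

First, we show that ordinary deduplication followed by DP training can let a blameless user copy a work verbatim. Then, we give a polynomial-time *curator* that makes any DP training algorithm clean on every dataset. If at most $\Delta$ items stem from any one work, it keeps an $\alpha$ fraction of the size of the largest fractional golden subset. A user who would copy a work with probability $\beta$ in the clean room copies it with probability at most $\Delta^{O(\alpha)}\beta^{0.99}$. An item may stem from any number of works, and a variant needs only a pairwise test for shared sources. Finally, we prove that no curator can improve the factor $\Delta^{\Theta(\alpha)}$.

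## 1 Introduction

A model provider wants to promise its users that they will not copy by accident. It has a DP training algorithm and a corpus full of quotations, parodies, and collages. The guarantee of [Coh25] needs golden data, so the provider discards items until no two share a source, and trains on the rest.

Now consider a work $c$ in the corpus. Its presence helped decide which *other* items survived. Removing $c$ after deduplication leaves those decisions in place. To keep $c$ out of the clean room, we must remove it from the raw corpus and rerun the whole pipeline. **How much of a corpus can a provider keep, if the choice of what to keep must also be made in the clean room?**

Let $\nu(D)$ be the size of the largest golden subset of a corpus $D$, and let $\nu^*(D)\ge\nu(D)$ be its fractional relaxation. Let $\Delta$ bound the number of items that stem from one work. Uniform sampling at rate $1/\Delta$ protects users, but may keep only about $\nu^*/\Delta$ items. We show that the right answer is $\nu^*/\log\Delta$.

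**Our contributions.**

1. **We show that deduplicating before DP training can enable verbatim copying** (Section 3). This happens for greedy deduplication and for choosing a largest golden subset.

2. **We identify $\nu^*$ as the right benchmark** (Section 4). On every corpus, a safe curator keeps $O(\nu^*)$ items. A curator designed for one known corpus can keep $\nu^*$.

3. **We give a curator that removes the golden-data assumption** (Section 5). For $\alpha\le 1/13$ it keeps $\alpha\nu^*$ items in expectation. For any fixed $\theta<1$, it turns a clean-room risk $\beta$ into a real risk of at most $\Delta^{O(\alpha)}\beta^\theta$. A variant competes with $\nu$ without ever identifying a source work.

4. **We prove a matching lower bound for all curators** (Section 6). Keeping $\alpha\nu^*$ items forces the factor $\Delta^{\Omega(\alpha)}$. So with a constant factor, the best possible fraction of $\nu^*$ is $\Theta(1/\log\Delta)$. The best fraction of $\nu$ is the same up to $\log\log\Delta$.

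The bounds match for every fixed exponent $\theta\in(0,1)$. For a risk bound exactly linear in $\beta$, our curator gives up a further factor $\log(1/\beta)$ of the data. We do not know whether that is necessary.

**A reader's guide.** Section 2 has the definitions. Sections 3 and 5 can each be read directly after it. Section 6 uses one lemma from Section 4, and its calculations are in Appendix A.

**Related work.** Provable copyright protection begins with Vyas, Kakade, and Barak [VKB23]. We use the clean-room framework of [Coh25], which defines cleanliness on arbitrary datasets and establishes it on golden ones.

Debenedetti et al. [DSC+24] showed that deduplication opens a side channel around DP training, and asked for safer methods. Section 3 adapts their idea of one record that controls the survival of many others. Hu, Sanyal, and Schölkopf [HSS24] bound the privacy cost of given preprocessing steps, including deduplication.

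If works are vertices and items are hyperedges, then scrubbing a work deletes a vertex. Our problem is thus a one-sided form of node privacy. Ganesh et al. [GMM+25] study training on such data with the hypergraph held fixed. They identify stable selection as the obstacle to full node privacy and leave it open. The closest results we know concern graphs. Aden-Ali, Sealfon, Smith, Steinke, and Ullman [ASS+26] give a randomized node-stable projection that composes with private algorithms for bounded-degree graphs. Bobocea and Smith [BS26] give node-private gradient descent and leave the hypergraph question open. An anthology can stem from thousands of works, so we need hyperedges of unbounded size. Our upper bound does not depend on their size. Our lower bound holds even for the one-sided requirement.

Two of our tools have precedents. Entropic regularization is a standard way to stabilize an optimization problem, used for matchings by Kumabe and Yoshida [KY23]. Lemma 5.7 is a Poisson analogue of a known consequence of the reverse log-Sobolev inequality for diffusions (see [BGL15]), and its proof follows the same plan. The example in Appendix A.2 is in the spirit of logarithmic lower bounds for smooth selection [EMMZ20].

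### 1.1 On legal terminology

As in [Coh25], substantial similarity and derivation are inputs to the model. Our theorems bound probabilities and draw no legal conclusions.

### 1.2 Notation

$\mathcal W$ is a discrete set of works. A dataset is a finite list of works, whose entries we call *items*. Sub-datasets keep the order of the list. Vectors $x\in\mathbb R^D$ have one coordinate per item, and $x(A)=\sum_{w\in A}x_w$. Logarithms are natural.

Two datasets are *neighbors* if they differ by inserting one item. An algorithm $\mathsf{Train}$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathsf{Train}(S)\in E]\le e^\varepsilon\Pr[\mathsf{Train}(S')\in E]+\delta$$
for all neighbors $S,S'$, in either order, and all events $E$ [DMNS06].

## 2 Curators and the clean room

### 2.1 Background from [Coh25]

The *copyright dependency graph* says which works *stem from* which. Every work stems from itself. Write $D[c]$ for the items of $D$ that stem from $c$, and $\mathsf{scrub}(D,c)$ for the remaining items. The works substantially similar to $c$ form the set $\mathsf{SubSim}(c)$. This notation extends to sets by taking unions.

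We fix a set $\mathcal K\subseteq\mathcal W$ of *protected* works, known to contain the set $\mathcal C$ of in-copyright works. Taking $\mathcal K=\mathcal W$ recovers the original definition of cleanliness. Put $\mathcal C_{-D}=\{c\in\mathcal C:D[c]=\emptyset\}$ and $N_D=|\mathcal C\setminus\mathcal C_{-D}|$.

A user receives an auxiliary input, queries a model, and outputs a work. Her output has distribution $\tau$ if the model is trained on $D$, and $\tau_{-c}$ if it is trained on $\mathsf{scrub}(D,c)$. We suppress the auxiliary input. All conditions below range over its values.

**Definition 2.1 (Blameless; clean [Coh25]).** A user is *$\beta$-blameless* if $\tau_{-c}(\mathsf{SubSim}(\mathcal C_{-D}\cup\{c\}))\le\beta$ for all $c\in\mathcal C$. A training algorithm is *$(\kappa,\beta)$-clean* on $D$ if, for every $\mathcal C\subseteq\mathcal K$, each $\beta$-blameless user has $\tau(\mathsf{SubSim}(\mathcal C))\le\kappa$.

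A dataset is *golden* if $|D[c]|\le1$ for all $c\in\mathcal K$. Cohen's theorem says that on golden datasets, $(\varepsilon,\delta)$-DP training is clean with $\kappa=(e^\varepsilon N_D+1)\beta+N_D\delta$.

### 2.2 What we want from a curator

A *curator* $\mathsf{Cur}$ maps each dataset to a random sub-dataset. From now on, $\tau$ and $\tau_{-c}$ refer to the pipeline $\mathsf{Train}\circ\mathsf{Cur}$. In particular, the clean room scrubs first and curates second.

Our first requirement is that the curator work with any DP training algorithm.

**Definition 2.2 (Safe curator).** Let $L\ge1$ and $0<\theta\le1$. A curator is *$(L,\theta)$-safe with slack $\eta$* if
$$\tau(\{c\})\le L\,\tau_{-c}(\{c\})^\theta+\eta$$
for every $(1,0)$-DP training algorithm, dataset, user, and $c\in\mathcal K$. The slack is zero unless stated.

This asks only for protection against verbatim copying, which makes the lower bounds stronger. Our curator handles all events and all DP parameters.

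Our second requirement is that the curator keep many items.

**Definition 2.3 (Golden numbers).** Let
$$P^*(D)=\{x\in[0,1]^D: x(D[c])\le1\text{ for all }c\in\mathcal K\}.$$
Then $\nu^*(D)$ is the maximum of $x(D)$ over $P^*(D)$, and $\nu(D)$ is the maximum over its integer points. Let $\mathfrak D_\Delta$ be the class of datasets with $|D[c]|\le\Delta$ for all $c\in\mathcal K$.

The two numbers can be far apart. If each pair among $n\ge2$ items shares a source of its own, then $\nu=1$ and $\nu^*=n/2$.

## 3 Deduplication does not provide clean-room protection

The *greedy* deduplicator scans the list and keeps an item whenever the kept items remain golden. A *maximum* deduplicator returns a largest golden subset. Both can write a work into their choice of the other items.

**Theorem 3.1.** *Fix either deduplicator, $0<\varepsilon\le1$, and $d\ge2$. There are a dependency graph, a set $\mathcal C$, an $(\varepsilon,0)$-DP training algorithm, and a dataset of size $O(d\log d/\varepsilon)$ with the following property. The user who publishes the model's first output is $2^{-d}$-blameless, yet reproduces a work of $\mathcal C$ with probability above $0.99$.*

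*Proof.* Take $\mathsf{SubSim}(w)=\{w\}$, $\mathcal K=\mathcal W$, and $t=\lceil\ln(100d)/\varepsilon\rceil$. For $i\in[d]$, $j\in[t]$, and $b\in\{0,1\}$, let $w_{i,j,b}$ stem from two works $v_{i,j}$ and $o_{i,j,b}$. For $x\in\{0,1\}^d$, let $c_x$ be a collage stemming from all the works $o_{i,j,1-x_i}$. The dataset $D^x$ lists $c_x$ and then every $w_{i,j,b}$.

A golden subset has at most one item of each pair $w_{i,j,0},w_{i,j,1}$. If it contains $c_x$, it contains no $w_{i,j,1-x_i}$. So both deduplicators return $c_x$ together with all the items $w_{i,j,x_i}$.

For each $i$, the training algorithm sums $2b-1$ over the items $w_{i,j,b}$ in its input and adds Laplace noise of scale $1/\varepsilon$. The signs define a string $\hat x$, and the model always emits $c_{\hat x}$. The vector of sums has $\ell_1$ sensitivity one, so this is $(\varepsilon,0)$-DP. On $D^x$, the pipeline gives $\hat x\ne x$ with probability at most $de^{-\varepsilon t}/2<0.01$.

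The dataset $\mathsf{scrub}(D^x,c_x)$ is the same for all $x$. Hence some $x$ has $\tau_{-c_x}(\{c_x\})\le2^{-d}$. Let $\mathcal C$ contain every work above except the other collages. Then $\mathcal C_{-D^x}$ is empty, and $c_x$ is the only work of $\mathcal C$ the user ever outputs. So she is $2^{-d}$-blameless. ∎

Cohen's theorem still applies to the deduplicated dataset, but it does not help this user. Scrubbing $c_x$ at that stage leaves the model's distribution unchanged. She would be classed as blameworthy although she knows nothing about $x$.

## 4 The fractional golden number is the right benchmark

For an $(L,\theta)$-safe curator, write
$$\Lambda=(1+\ln 2L)/\theta>1 .$$

**Proposition 4.1.** *Every $(L,\theta)$-safe curator has $\mathbb E|\mathsf{Cur}(D)|\le2\Lambda\,\nu^*(D)$ for every $D$. Conversely, for each fixed $D^0$, some $(6,1)$-safe curator has $\mathbb E|\mathsf{Cur}(D^0)|=\nu^*(D^0)$.*

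*Proof.* Let $S=\mathsf{Cur}(D)$. By (1) below,
$$\mathbb E|S[c]|\le\int_0^\infty\min\{1,e^{1-t/\Lambda}\}\,dt=2\Lambda .$$
So the vector of inclusion probabilities, divided by $2\Lambda$, lies in $P^*(D)$.

For the converse, fix an optimal $x\in P^*(D^0)$. On any input, keep items independently. The $j$th occurrence of a work is kept with the weight of its $j$th occurrence in $D^0$, or with probability zero if there is none. Then $S[c]$ is independent of the rest of $S$, and the rest has the clean-room distribution. Applying DP once per item of $S[c]$ gives
$$\tau(\{c\})\le\mathbb E\big[e^{|S[c]|}\big]\,\tau_{-c}(\{c\})\le e^{e-1}\tau_{-c}(\{c\}). \qquad ∎$$

All of our lower bounds use safety through the next lemma.

**Lemma 4.2.** *Let $\mathsf{Cur}$ be $(L,\theta)$-safe with slack $\eta$. Let $g$ be a real function that changes by at most one between neighboring datasets. For $c\in\mathcal K$, put $S=\mathsf{Cur}(D)$ and $S'=\mathsf{Cur}(\mathsf{scrub}(D,c))$. For all $t\ge0$,*
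$$\Pr[g(S)\ge t]\le e\,\big(\mathbb E\min\{1,e^{g(S')-t}\}\big)^{1/\Lambda}+2\eta .$$
*In particular,*
$$\Pr\big[|S[c]|\ge t\big]\le e^{1-t/\Lambda}+2\eta. \tag{1}$$

*Proof.* Let $f=\frac12\min\{1,e^{g-t}\}$. On input $S$, let $\mathsf{Train}$ return a model that always emits $c$ with probability $f(S)$. Otherwise it returns a model that always emits some other fixed work. Between neighbors, $f$ changes by a factor of at most $e$, and $1-f$ by a factor of at most $2$. So $\mathsf{Train}$ is $(1,0)$-DP.

Apply safety to the user who publishes one output. This gives $\Pr[g(S)\ge t]\le2Le^{-\theta s}+2\eta$, where $e^{-s}$ is the expectation in the statement. If $s\le\Lambda$, the claimed bound is at least one. Otherwise, $2L\le e^{\theta\Lambda}$ and $\theta\ge1/\Lambda$ give
$$2Le^{-\theta s}\le e^{-\theta(s-\Lambda)}\le e^{1-s/\Lambda}.$$
For (1), take $g(S)=|S[c]|$, which vanishes on $S'$. ∎

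## 5 A stable curator protects blameless users on every dataset

Our curator assigns weights to the items and samples them independently. Scrubbing one work may change every weight. We show that the square roots of the sampling rates nevertheless move little in Euclidean norm. We then show that this is enough for any DP training algorithm.

### 5.1 What the curator needs to know

**Definition 5.1 (Relaxation).** A *relaxation* assigns to each dataset a nonempty compact convex set $P(D)\subseteq P^*(D)$, with the following consistency property. For every sub-dataset $D'$ of $D$, restriction maps $P(D)$ into $P(D')$, and extension by zeros maps $P(D')$ into $P(D)$. Write $\mathrm{val}(D)=\max_{x\in P(D)}x(D)$.

A provider that knows the dependency graph can use $P=P^*$. Then $\mathrm{val}=\nu^*$. On $\mathfrak D_\Delta$ the constant vector $1/\Delta$ is feasible, so $|D|\le\Delta\,\mathrm{val}(D)$.

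The provider can also manage with less information.

**Example 5.2 (Pairwise tests).** Suppose a fixed symmetric test flags pairs of items, including every pair that shares a protected source. False alarms are allowed. Let $P(D)$ be the *theta body* of the graph of flagged pairs [GLS88]. It consists of the vectors $x$ for which some matrix $X$ satisfies
$$\begin{pmatrix}1&x^{\top}\\x&X\end{pmatrix}\succeq0,\qquad X_{ww}=x_w,\qquad X_{ww'}=0\ \text{ for flagged pairs}.$$
If all pairs in a set $A$ are flagged, the quadratic form at $(1,-\mathbf 1_A)$ equals $1-x(A)$. Hence $P(D)\subseteq P^*(D)$. Consistency follows by taking principal submatrices and by padding with zeros.

A set with no flagged pair has its indicator $x$ in $P(D)$, via $X=xx^\top$. So an exact test gives $\mathrm{val}\ge\nu$. If each item is flagged with at most $\Delta-1$ others, greedy selection shows that $|D|\le\Delta\,\mathrm{val}(D)$.

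### 5.2 The curator and its guarantee

> **Algorithm 1.** *Parameters:* a relaxation $P$, a number $\Delta\ge1$, and a rate $q\in(0,1]$. *Input:* $D$.
>
> 1. Set $\mu=1/(4\Delta)$ and $\ell=\ln(1+4\Delta)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=2\ell-\ln(1+t/\mu)$.
> 2. Let $x$ be the unique maximizer of $\sum_w\psi(x_w)$ over $P(D)$.
> 3. Set $y_w=\sqrt q\,\big(\sqrt{x_w+\mu}-\sqrt\mu\big)$.
> 4. Keep each item $w$ independently with probability $1-e^{-y_w^2}$.

The output need not be golden. Underestimating $\Delta$ can reduce how much is kept, but the protection below holds on all datasets.

**Theorem 5.3.** *Algorithm 1 has the following properties.*

*(a) If $|D|\le\Delta\,\mathrm{val}(D)$, then $\mathbb E|\mathsf{Cur}(D)|\ge q\,\mathrm{val}(D)/13$.*

*(b) Let $\mathsf{Train}$ be $(\varepsilon,\delta)$-DP. Put $B=\max\{2,e^\varepsilon\}$ and $\rho=Bq\ln(1+4\Delta)$. For every dataset, user, $c\in\mathcal K$, event $E$, and $b\in(0,1]$ with $b\ge\tau_{-c}(E)+\delta$,*
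$$\sqrt{\ln(1/\tau(E))}\ \ge\ \sqrt{\ln(1/b)}-\sqrt\rho, \tag{2}$$
*and therefore*
$$\tau(E)\le b\,\exp\!\big(2\sqrt{\rho\ln(1/b)}\big). \tag{3}$$
*The same holds with $\tau$ and $\tau_{-c}$ exchanged.*

*Proof.* (a) On $[0,1]$ we have $\ell\le\psi'\le2\ell$, so $\ell t\le\psi(t)\le2\ell t$. Optimality of $x$ then gives $x(D)\ge\mathrm{val}(D)/2$. Since $2\sqrt{\mu(x_w+\mu)}\le2\mu+(x_w+\mu)/2$, we have $y_w^2\ge q(x_w-\mu)/2$. Also $\mu|D|\le\mathrm{val}(D)/4$, so $\sum_wy_w^2\ge q\,\mathrm{val}(D)/8$. Finally $y_w^2\le qx_w\le1$, so $1-e^{-y_w^2}\ge(1-1/e)y_w^2$. The claim follows because $(1-1/e)/8>1/13$.

(b) Let $f(S)$ be the probability that the user's output lies in $E$ when the model is $\mathsf{Train}(S)$. For $\zeta>0$, put $\tilde f=\min\{1,f+\delta+\zeta\}$. By DP and post-processing,
$$f(S\cup\{w\})+\delta+\zeta\le e^\varepsilon f(S)+2\delta+\zeta\le B\,(f(S)+\delta+\zeta).$$
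So $\tilde f(S\cup\{w\})\le B\tilde f(S)$.

Let $y$ and $y'$ be the vectors computed on $D$ and on $\mathsf{scrub}(D,c)$, the latter extended by zeros. Since $x(D[c])\le1$, Lemma 5.6 below gives $\|y-y'\|_2^2\le q\ell/2$. Let $F(y)$ and $F(y')$ be the corresponding expectations of $\tilde f$. By Lemma 5.7,
$$\Big|\sqrt{\ln(1/F(y))}-\sqrt{\ln(1/F(y'))}\Big|\le\sqrt{2B\cdot q\ell/2}=\sqrt\rho .$$
Now $\tau(E)\le F(y)$ and $F(y')\le\min\{1,b+\zeta\}$. Letting $\zeta\to0$ proves (2). The argument is symmetric in $y$ and $y'$.

If the right side of (2) is nonnegative, squaring gives (3). Otherwise the right side of (3) is at least one. ∎

**Corollary 5.4 (No golden dataset is needed).** *Let $\beta>0$ and $b=\beta+\delta\le1/e$. On every dataset $D$, the pipeline is $(\kappa,\beta)$-clean with*
$$\kappa=\beta+N_D\,b\,\exp\!\big(2\sqrt{\rho\ln(1/b)}\big).$$
*In particular, $q=1/(4B\ell\ln(1/b))$ gives $\kappa=\beta+eN_D(\beta+\delta)$.*

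*Proof.* We use the same union bound as [Coh25]. If $\mathcal C_{-D}$ has an element $c$, then $\tau=\tau_{-c}$, so $\tau(\mathsf{SubSim}(\mathcal C_{-D}))\le\beta$. For each of the other $N_D$ works $c\in\mathcal C$, apply (3) to $E=\mathsf{SubSim}(c)$. ∎

**Corollary 5.5.** *For $0<\alpha\le1/13$ and $0<\theta<1$, some $(L,\theta)$-safe curator keeps at least $\alpha\nu^*(D)$ items in expectation on every $D\in\mathfrak D_\Delta$, where*
$$L=(1+4\Delta)^{36\alpha/(1-\theta)}.$$

*Proof.* Take $P=P^*$ and $q=13\alpha$. For $(1,0)$-DP training, $\rho\le36\alpha\ell$. In (3), use
$$2\sqrt{\rho\ln(1/b)}\le\frac{\rho}{1-\theta}+(1-\theta)\ln(1/b),$$
and let $b$ decrease to $\tau_{-c}(\{c\})$. ∎

### 5.3 Scrubbing barely moves the square roots of the rates

**Lemma 5.6.** *Let $x,y$ be computed by Algorithm 1 on $D$. Let $x',y'$ be computed on any sub-dataset $D'$ and extended by zeros. Then*
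$$\|y-y'\|_2^2\le\tfrac12\,q\ell\;x(D\setminus D').$$

*Proof.* By consistency, $x'\in P(D)$ and $x|_{D'}\in P(D')$. First-order optimality in the two programs gives
$$\sum_{w\in D}\psi'(x_w)(x'_w-x_w)\le0,\qquad\sum_{w\in D'}\psi'(x'_w)(x_w-x'_w)\le0 .$$
Extending the second sum to $D$ adds exactly $\psi'(0)\,x(D\setminus D')=2\ell\,x(D\setminus D')$. Adding the two inequalities,
$$\sum_{w\in D}(x_w-x'_w)\ln\frac{x_w+\mu}{x'_w+\mu}\le2\ell\,x(D\setminus D').$$
For $s,t>0$, Cauchy–Schwarz gives
$$4(\sqrt s-\sqrt t)^2=\Big(\int_t^sv^{-1/2}\,dv\Big)^2\le(s-t)\ln(s/t).$$
Apply this with $s=x_w+\mu$ and $t=x'_w+\mu$, sum over $w$, and multiply by $q/4$. ∎

### 5.4 Private training cannot exploit a small move

The two sampled datasets can be easy to tell apart, since one may contain an item that the other never contains. The next lemma shows that DP training limits the effect of such items.

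**Lemma 5.7.** *Let $B\ge1$. Let $f$ map sub-datasets of $D$ to $(0,1]$, with $f(S\cup\{w\})\le Bf(S)$ for all $S,w$. For $y\in[0,\infty)^D$, let $F(y)=\mathbb Ef(S)$, where $S$ contains each $w$ independently with probability $1-e^{-y_w^2}$. Then $\sqrt{\ln(1/F)}$ is $\sqrt{2B}$-Lipschitz in the Euclidean norm.*

*Proof.* Let $Z_w$ be independent Poisson variables with means $r_w=y_w^2$, and realize $S$ as $\{w:Z_w\ge1\}$. Put $u_w=\mathbb Ef(S\cup\{w\})/F\in(0,B]$. The Poisson mass function gives the two identities
$$\frac{\partial\ln F}{\partial r_w}=u_w-1,\qquad \mathbb E[Z_wf(S)]=r_wu_wF .$$

Let $\mathbb E_f$ denote expectation under the law of $Z$ reweighted by $f(S)/F$. Put $G=\sum_wZ_w\ln u_w$. By Jensen's inequality and $f\le1$,
$$\sum_wr_wu_w\ln u_w=\mathbb E_fG\le\ln\mathbb E_fe^G\le\ln\frac{\mathbb Ee^G}{F}=\sum_wr_w(u_w-1)+\ln\frac1F .$$

On $(0,B]$, the function $u\ln u-u+1$ has second derivative at least $1/B$. It vanishes with its derivative at $1$, so it is at least $(u-1)^2/(2B)$. Therefore
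$$\|\nabla_y\ln F\|_2^2=4\sum_wr_w(u_w-1)^2\le8B\ln(1/F).$$
For every $\zeta>0$, the gradient of $\sqrt{\zeta+\ln(1/F)}$ thus has norm at most $\sqrt{2B}$. Integrate along a segment and let $\zeta\to0$. ∎

**Remark 5.8 (Missed dependencies).** Lemma 5.6 applies to any sub-dataset. So Theorem 5.3(b) holds with $k\rho$ in place of $\rho$ when $k$ works are scrubbed together. The same is true if the pairwise test misses some pairs, provided $D[c]$ splits into $k$ groups within which every pair is flagged.

**Remark 5.9 (Running time).** The objective is strongly concave. For both relaxations above, the ellipsoid method finds $x$ to within $\zeta$ in time polynomial in the input size, $\log\Delta$, and $\log(1/\zeta)$ [GLS88]. The map $x\mapsto y$ is $\sqrt\Delta$-Lipschitz, so the error adds at most $2\zeta\sqrt{2B\Delta}$ to $\sqrt\rho$. In contrast, finding a largest golden subset is the maximum independent set problem (see [GMM+25]). It is NP-hard to approximate within $|D|^{1-\gamma}$ for any $\gamma>0$ [Zuc07].

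## 6 Every curator pays the logarithm

By Proposition 4.1, no single corpus forces a loss. The loss arises because one curator must serve many corpora that share clean rooms. The next theorem covers curators that know the whole dependency graph, correlate their choices, and have unlimited time.

**Theorem 6.1.** *There are a dependency graph, with $\mathcal K=\mathcal W$, and a constant $C$ such that the following holds. Let $\Delta\ge16$ and $0<\alpha\le1$. Let $\mathsf{Cur}$ be $(L,\theta)$-safe with slack $1/\Delta$, and let $\Lambda=(1+\ln2L)/\theta$.*

*(a) If $\mathbb E|\mathsf{Cur}(D)|\ge\alpha\nu^*(D)$ for all $D\in\mathfrak D_\Delta$, then $\alpha\le C\Lambda/\ln\Delta$. Equivalently, $L\ge\Delta^{\theta\alpha/C}/(2e)$.*

*(b) If $\mathbb E|\mathsf{Cur}(D)|\ge\alpha\nu(D)$ for all $D\in\mathfrak D_\Delta$, then $\alpha\le C\Lambda^2\ln\ln\Delta/\ln\Delta$.*

*Both parts remain true if the size requirement applies only when $\nu(D)$ exceeds an arbitrary fixed threshold.*

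Together, part (a) and Corollary 5.5 show that the optimal $L$ is $\Delta^{\Theta(\alpha)}$, up to a constant factor, for each fixed $\theta\in(0,1)$ and all $\alpha\le1/13$.

### 6.1 Many corpora with the same clean room

**Definition 6.2 (Gadget).** A *gadget* has an even integer $R$, an integer $K\ge2$, and a finite set $V$ of items. Each $w\in V$ has a pattern $a_w\in\{0,1\}^{R\times K}$ and an integer threshold $s_w\ge R/2$. For $z\in[K]^R$, define
$$h_w(z)=\sum_{i=1}^Ra_w(i,z_i),\qquad D^z=\{w\in V:h_w(z)\ge s_w\}.$$
For each $z$ and $i\in[R]$ there is a protected work $c_{z,i}$. An item $w$ stems from it exactly when $h_w(z)=s_w$ and $a_w(i,z_i)=1$.

Sets of items are listed in one fixed order. By construction,
$$\mathsf{scrub}(D^z,c_{z,i})=\Big\{w\in V:\sum_{j\ne i}a_w(j,z_j)\ge s_w\Big\}. \tag{4}$$
This set does not depend on $z_i$. Every selection from $D^z$ is correlated with many coordinates of $z$, but the clean room for $c_{z,i}$ knows nothing about coordinate $i$. To exploit this, define
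$$g_{i,k}(S)=\sum_{w\in S\cap V}\big(a_w(i,k)-\tfrac14\big),\qquad\varphi(u)=\max_{i,\ S\subseteq V}\ \Pr_{k\in[K]}\big[g_{i,k}(S)>u\big],$$
where $k$ is uniform.

**Lemma 6.3.** *Let $\mathsf{Cur}$ be $(L,\theta)$-safe with slack $\eta$. Fix a set $A$ of items from other, disjoint gadgets. For uniform $z$, let $X=|\mathsf{Cur}(D^z\cup A)\cap V|$. For every $m>0$,*
$$\mathbb E\min\{X,m\}\le96e\Lambda+4e\int_0^m\varphi(t/24)^{1/\Lambda}\,dt+8\eta m .$$

*Proof.* Let $S=\mathsf{Cur}(D^z\cup A)$. Every $w\in S\cap V$ has $h_w(z)\ge R/2$. So the numbers $g_{i,z_i}(S)$, for $i\in[R]$, average at least $X/4$. Each is at most $3X/4$. It follows that at least a quarter of them are at least $X/12$. For an independent uniform $i$ and any $u\ge0$,
$$\Pr[X\ge24u]\le4\Pr[g_{i,z_i}(S)\ge2u].$$

Let $S'$ be the curator's output after scrubbing $c_{z,i}$. By (4), given $i$, it is independent of $z_i$. Splitting on whether $g_{i,z_i}(S')>u$,
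$$\mathbb E\min\{1,e^{g_{i,z_i}(S')-2u}\}\le e^{-u}+\varphi(u).$$

Apply Lemma 4.2 for each $(z,i)$ and average. The map $p\mapsto p^{1/\Lambda}$ is concave and subadditive, so
$$\Pr[X\ge24u]\le4e\big(e^{-u/\Lambda}+\varphi(u)^{1/\Lambda}\big)+8\eta .$$
Set $u=t/24$ and integrate over $t\in[0,m]$. ∎

It remains to build gadgets with at most $\Delta$ items, small $\varphi$, and golden numbers of order $R$. Appendix A uses random patterns for part (a) and Hamming balls for part (b).

### 6.2 Two consequences

**Remark 6.4 (A promise at a single risk level).** Suppose a curator promises only that, for all $(1,0)$-DP training, $\tau_{-c}(\{c\})\le\beta$ implies $\tau(\{c\})\le\kappa$. Here $0<\beta\le\kappa\le1/\Delta$ are fixed. A user with clean-room risk $b>\beta$ can lower it to $\beta$ by publishing her output only with probability $\beta/b$, and a different work otherwise. So the curator is $(\kappa/\beta,1)$-safe with slack $\kappa$. Keeping $\alpha\nu^*$ items therefore forces $\kappa/\beta\ge\Delta^{\alpha/C}/(2e)$.

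**Remark 6.5 (Node privacy).** The proof of Theorem 5.3(b) applies equally to events about the trained model, in both directions. Squaring (2) shows that the pipeline is node-level $(\varepsilon',\delta'+e^{\varepsilon'}\delta)$-DP on all hypergraphs. Here $\delta'\in(0,1)$ is arbitrary and $\varepsilon'=\rho+2\sqrt{\rho\ln(1/\delta')}$.

For $(1,0)$-DP training, our bounds are tight in Rényi divergence of order two. Let $Q,Q'$ be the model distributions on node-neighboring inputs. By (3), $Q(E)\le LQ'(E)^{3/4}$ with $L=e^{4\rho}$. So the likelihood ratio exceeds $t$ with $Q'$-probability at most $(L/t)^4$. Its second moment is then at most $2L^2$, and the divergence is at most $8\rho+\ln2$. Conversely, a divergence bound $d$ implies $(e^{d/2},1/2)$-safety by Cauchy–Schwarz. Keeping $\alpha\nu^*$ items, for $\alpha\le1/13$, thus costs divergence $\Theta(\alpha\log\Delta)$, up to an additive constant.

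## 7 Discussion

### 7.1 What should an audit examine?

Cohen proposes that the provider pay for an infringement when the copied work is overrepresented in the training data. Theorem 3.1 shows that this test can clear a provider whose pipeline caused the copying. An audit should cover the raw corpus and the selection rule too. For Algorithm 1, an auditor can recompute the sampling rates and check the total weight on items stemming from the disputed work. By Lemma 5.6, that one number controls the guarantee for the work.

### 7.2 Is stable curation practical, and can it be improved?

Our constants are poor, and we have not tried to optimize them. The number of items kept is also only a proxy for model quality, because the curator favors items that compete with few others.

Three mathematical questions remain.

- For risk linear in $\beta$, with $\beta$ polynomially small in $\Delta$ or smaller, the best fraction of $\nu^*$ lies between $\Omega(1/(\log\Delta\,\log(1/\beta)))$ and $O(1/\log\Delta)$. Which is right?
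- For the benchmark $\nu$, can a curator save the factor $\log\log\Delta$?
- The gadget for Theorem 6.1(b) has polynomially many works in $\Delta$, while the one for part (a) has $\exp(O(\log^3\Delta))$. Do polynomially many suffice there too?

## A Proof of Theorem 6.1

The dependency graph consists of infinitely many disjoint copies of each gadget in Lemmas A.1 and A.2, stated below. Every work is protected.

*Proof of Theorem 6.1.* Since $\alpha\le1<\Lambda$, we may assume $\Delta$ is large by increasing $C$. Let $\eta=1/\Delta$.

Take $M$ copies of a gadget with $n\le\Delta$ items. Choose $z$ independently and uniformly in each copy, and let $D$ be the union of the datasets $D^z$. Then $D\in\mathfrak D_\Delta$, and both $\nu$ and $\nu^*$ add over the copies. In both gadgets every $D^z$ is nonempty, so $\nu(D)\ge M$ can be made arbitrarily large.

We show that $\mathbb EX=O(\Lambda)$ in Lemma 6.3, for every $A$. Conditioning on the other copies and summing then gives $\mathbb E|\mathsf{Cur}(D)|=O(M\Lambda)$.

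(a) Let $R$ be the largest even integer with $128^R\le\Delta$, so $R=\Theta(\ln\Delta)$. If $\Lambda>R$, the claim is trivial. Otherwise use the gadget of Lemma A.1. Then
$$\int_0^n\varphi(t/24)^{1/\Lambda}\,dt\le24\Lambda+n\cdot n^{-R/\Lambda}\le24\Lambda+1 .$$
Since $X\le n$ and $\eta n\le1$, Lemma 6.3 with $m=n$ gives $\mathbb EX=O(\Lambda)$. But $\nu^*(D)\ge MR/18$ always. Hence $\alpha=O(\Lambda/R)$.

(b) Put $\lambda=\ln\Delta$. If $\Lambda\ln\lambda>\lambda/100$, the claim is trivial. Otherwise set $K=\lceil4\lambda^{4\Lambda}\rceil$, and let $R$ be the largest even integer with $K^R\le\sqrt\Delta$. Since $\ln K\le5\Lambda\ln\lambda$,
$$\frac{\lambda}{20\Lambda\ln\lambda}\le R\le\lambda .$$
Use the gadget of Lemma A.2. It has $nR\le\lambda^2\sqrt\Delta\le\Delta$ and $\varphi^{1/\Lambda}\le\lambda^{-4}$. So Lemma 6.3 gives $\mathbb E\min\{X,\lambda^4\}=O(\Lambda)$.

If $X\ge\lambda^4$, then at least $\lambda^3$ kept items stem from one of the $R$ covering works of Lemma A.2. By (1) and $\Lambda\le\lambda$,
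$$\Pr[X\ge\lambda^4]\le R\big(e^{1-\lambda^2}+2/\Delta\big)\le3R/\Delta .$$
This event adds at most $3nR/\Delta\le3$ to $\mathbb EX$. So $\mathbb EX=O(\Lambda)$, while $\nu(D)\ge MR/2$. Hence $\alpha=O(\Lambda/R)=O(\Lambda^2\ln\lambda/\lambda)$. ∎

### A.1 Random patterns

**Lemma A.1.** *For every large even $R$, there is a gadget with $n=128^R$ items such that $\varphi(u)\le e^{-u}+n^{-R}$ for all $u\ge0$, and $\nu^*(D^z)\ge R/18$ for all $z$.*

*Proof.* Let $K=n^{2R+1}$. Give every item the threshold $R/2$. Set each entry of each pattern to one independently with probability $1/8$. We show that both properties hold with probability tending to one as $R$ grows.

*The bound on $\varphi$.* Fix $i$ and $S\subseteq V$. The $K$ variables $g_{i,k}(S)$ are independent and identically distributed, with
$$\mathbb Ee^{g_{i,k}(S)}=\Big(e^{-1/4}\big(1+\tfrac{e-1}8\big)\Big)^{|S|}\le1 .$$
So each exceeds $u$ with probability at most $e^{-u}$.

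The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] says that the empirical distribution function of $K$ independent samples is uniformly within $\zeta$ of the true one, except with probability $2e^{-2K\zeta^2}$. For $\zeta=n^{-R}$ this probability is $2e^{-2n}$. A union bound over the $R2^n$ pairs $(i,S)$ gives the first property.

*The bound on $\nu^*$.* Let $\pi_s=\Pr[\mathrm{Bin}(R,1/8)=s]$, so $\pi_s\ge8^{-R}$ for $0\le s\le R$. Fix $z$. Define
$$x_w=\frac1{n\,\pi_{h_w(z)}}\ \text{ for }w\in D^z,\qquad x_w=0\ \text{ otherwise}.$$
Then $0\le x_w\le16^{-R}$. Each score from $R/2$ to $R$ carries expected weight one, so $\mathbb E\,x(V)=R/2+1$.

For any $z'$, all items stemming from a work $c_{z',i}$ lie in $T_{z'}=\{w:h_w(z')=R/2\}$. For one random item, with score function $h$,
$$\mathbb E\,x(T_{z'})=\sum_{s\ge R/2}\Pr\big[h(z')=R/2\ \big|\ h(z)=s\big].$$
Suppose $z$ and $z'$ agree in $j$ coordinates. Write $h(z')=H+Y$, where $H$ is the contribution of those coordinates. Then $Y\sim\mathrm{Bin}(R-j,1/8)$ is independent of $(H,h(z))$. Given $h(z)$, the variable $H$ is hypergeometric. For $0\le v\le j$,
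$$\sum_{s=0}^R\Pr[H=v\mid h(z)=s]=\frac{R+1}{j+1}.$$
To see this identity, draw a bias uniformly from $[0,1]$ and toss $R$ coins with that bias. The total number of heads is uniform on $\{0,\dots,R\}$. The number among the first $j$ is uniform on $\{0,\dots,j\}$, and given the total it has the same hypergeometric law as $H$.

Conditioning on $Y$ now gives
$$\mathbb E\,x(T_{z'})\le\frac{R+1}{j+1}\,\Pr[Y\ge R/2-j].$$
If $j\ge R/4$, this is at most $4$. If $j<R/4$, note that $Y$ has mean at most $R/8$ and variance at most $7R/64$. Chebyshev's inequality gives $\Pr[Y\ge R/4]\le7/R$, so the bound is at most $7(R+1)/R\le8$.

Each of $x(V)$ and $x(T_{z'})$ is a sum of $n$ independent terms in $[0,16^{-R}]$. By Hoeffding's inequality, each is within one of its mean except with probability $2\exp(-2^{R+1})$. There are only $K^{2R}=\exp(O(R^3))$ pairs $(z,z')$. So with probability tending to one, $x(V)\ge R/2$ and $x(T_{z'})\le9$ for all pairs at once. Then $x/9\in P^*(D^z)$, which proves the second property. ∎

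### A.2 Hamming balls

**Lemma A.2.** *For every even $R\ge2$ and every $K\ge2$, there is a gadget with $n=K^RR/2$ items such that $\varphi(u)\le4/K$ for all $u\ge0$. For every $z$, we have $\nu(D^z)\ge R/2$, and there are $R$ works such that each item of $D^z$ stems from one of them.*

*Proof.* The items are the pairs $(v,s)$ with $v\in[K]^R$ and $R/2<s\le R$. The threshold of $(v,s)$ is $s$. Its pattern has a one at $(i,k)$ exactly when $v_i=k$. So its score at $z$ is the number of coordinates where $v$ and $z$ agree.

If $g_{i,k}(S)>0$, then more than a quarter of the items of $S$ have $v_i=k$. For fixed $i$, fewer than four values of $k$ can qualify. This bounds $\varphi$.

The $R/2$ items $(z,s)$ all lie in $D^z$. They have equal scores everywhere and distinct thresholds, so no two share a source. They form a golden subset.

Finally, choose $z'$ differing from $z$ in every coordinate. Let $z^i$ agree with $z'$ on the first $i$ coordinates and with $z$ on the rest. An item $w\in D^z$ has score above $R/2$ at $z^0=z$, and hence below $R/2$ at $z^R=z'$. Let $i$ be the first index with $h_w(z^i)<s_w$. Each step changes the score by at most one, so $h_w(z^{i-1})=s_w$ and $a_w(i,z^{i-1}_i)=1$. Thus $w$ stems from $c_{z^{i-1},i}$, which is one of $R$ works determined by $z$ and $z'$. ∎
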